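# Path tracing on directed acyclic graphs with edge-specific bounds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We extend Wright's path-tracing rule to nonparametric causal directed acyclic graphs. Suppose that variances are finite, that each edge carries an interval containing the slopes of a conditional mean, and that survivor functions do not cross along any edge. Every covariance then lies in the interval obtained by applying Wright's rule to the edge intervals, widened by an explicit term. The term vanishes if each common ancestor either is coherent, meaning that all directed paths reaching it from any given node have one sign, or is binary with conditional odds that vary by a factor of at most 5.8. When every node with a child is coherent and the variables may take any real values, we determine the attainable covariance matrices up to their boundary: they form the convex hull of those of the linear models. The results bound confounding bias through the arrows on the back-door paths, and can determine its direction when these paths have conflicting or unknown signs.

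*Some key words:* Bound; Causal inference; Confounding; Directed acyclic graph; Path analysis; Sensitivity analysis.

## 1. INTRODUCTION

In a linear model, the rule of Wright (1921, 1934) expresses each covariance as a sum over paths. Without linearity, the theory of signed edges (Wellman, 1990; VanderWeele & Robins, 2010) still gives the direction of effects, covariances and confounding bias, provided that the relevant paths agree in sign. VanderWeele & Tan (2012) proposed numerical bounds on edges as a way between the two. Their propagation theorem uses the numbers only on edges leaving the treatment, and their confounding bound uses only the relation between the confounders and the outcome. Neither gives a rule for covariances, or a way to weigh one back-door path against another.

In this paper we give such a rule. We place the bounds on differences rather than ratios, and assume finite variances and noncrossing survivor functions, but allow nonlinearity and interaction. Theorem 1 bounds every covariance by a sum over paths. Theorem 2 describes everything that the edge bounds imply about second moments, for unrestricted real variables on graphs in which parallel directed paths agree in sign. Theorems 3 and 4 apply these results to unmeasured confounding.

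## 2. CAUSAL DIRECTED ACYCLIC GRAPHS AND BOUNDED SLOPES

We consider a causal directed acyclic graph defined by nonparametric structural equations with independent errors (Pearl, 2000). Its nodes $V_1,\ldots,V_n$ are numbered so that parents precede children, and we often identify a node with its number. Each variable takes values in a Borel subset of the real line. Its structural equation specifies a distribution with finite mean for every combination of values of its parents. The variance $\sigma_k^2$ of $V_k$ is assumed finite, also under any intervention that we consider. Binary variables are coded 0 and 1.

By a slope of a function we mean any of its divided differences. For compact intervals $I$ and $J$, we write $I+J$ and $IJ$ for the sets of sums and products of their elements, and $|I|$ for the length of $I$.

DEFINITION 1. *The edge $U\to V$ is bounded by the compact interval $I$ if, for all $u_0<u_1$ and all values $z$ of the other parents of $V$,*

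(i) *$\mathrm{pr}(V>t\mid u_1,z)-\mathrm{pr}(V>t\mid u_0,z)$ does not change sign as $t$ varies; and*

(ii) *$\{E(V\mid u_1,z)-E(V\mid u_0,z)\}/(u_1-u_0)\in I$.*

The sign in (i) may depend on $u_0$, $u_1$ and $z$. Condition (i) therefore holds for every binary $V$, and for every model with an additive error, however irregular its regression function. Some such condition is needed, since a parent that changes only the spread of $V$ has slope zero but can affect nonlinear functions of $V$.

When $U$ and $V$ are binary, (ii) bounds a risk difference. If the edge has the ratio bounds $(\Lambda^-,\Lambda^+)$ of VanderWeele & Tan (2012) and the conditional risk of $V$ never exceeds $q$, we may take $I=[-q(1-\Lambda^-),\,q(1-1/\Lambda^+)]$.

We assume that every edge $j\to k$ is bounded by an interval $I_{jk}$. Edges bounded by $\{0\}$ have no effect and are deleted, and $I_{jk}=\{0\}$ when there is no edge. An edge is positive if its interval lies in $[0,\infty)$ and negative if it lies in $(-\infty,0]$. Such edges are signed in the usual sense, and signs multiply along paths.

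A trek between $i$ and $j$ is a pair of directed paths, from one node to $i$ and to $j$, that share no other node. That node is the top of the trek, and either path may have no edges. For $i\ne j$ the treks are the paths without colliders. Let $T(i,j)$ be the set of treks between $i$ and $j$. For a trek $\tau$, let $\sigma_\tau^2$ be the variance of its top and $I_\tau$ the product of the intervals on its edges. The set $T(i,i)$ contains only the trivial trek, for which $I_\tau=\{1\}$. A common ancestor of two nodes is a node that equals or is an ancestor of each.

In a linear model with coefficients $\beta_e$, Wright's rule (see also Sullivant et al., 2010) states that

$$\mathrm{cov}(V_i,V_j)=\sum_{\tau\in T(i,j)}\sigma_\tau^2\prod_{e\in\tau}\beta_e .$$

DEFINITION 2. *A node is coherent if every edge on a directed path into it is signed, and any two directed paths into it from the same node have the same sign. A node $V$ is moderate if it is binary and there are $\ell,u\in[0,1]$ with $(1-\ell)^2+u^2\le1$ such that $\ell\le\mathrm{pr}(V=1\mid \mathrm{pa}_V)\le u$ for all values of its parents.*

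Roots are coherent, and so is every node of a graph with only positive edges. Moderation requires no signs. It holds whenever the conditional odds of $V$ vary by a factor of at most $3+2\surd2\approx5.83$. To see this, put $a=\ell(1-u)$ and $b=u(1-\ell)$. The condition is equivalent to $(b-a)^2\le2a$, and $(b-a)^2\le(\surd b-\surd a)^2$ because $\surd a+\surd b\le1$. Rare variables may have larger odds ratios; for example, $(\ell,u)=(0.01,0.14)$ is allowed.

## 3. PATH TRACING WITH BOUNDED EDGES

For an interval $J$, let $J^+=\max(0,\max J)$ and $J^-=\max(0,-\min J)$. We define a number $\nu_k\ge0$ for each node in turn, and write $\nu_\tau$ for its value at the top of $\tau$. If $V_k$ is moderate, then $\nu_k=0$. Otherwise

$$\nu_k=\sum_{i,j}\ \sum_{\tau\in T(i,j)}\{\sigma_\tau^2J_\tau^-+\nu_\tau(J_\tau^++J_\tau^-)\},\qquad J_\tau=I_{ik}I_\tau I_{jk},\tag{1}$$

where $(i,j)$ ranges over ordered pairs of parents of $k$, including those with $i=j$. Thus $\nu_k$ measures the conflict among the routes leading into $k$. Finally, put

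$$S_\tau(J)=\sigma_\tau^2J+\nu_\tau\,[-|J|,\,|J|].$$

The main result rests on a statement about functions of two configurations of the graph. An $(i,j)$ mixed slope of $h(x,y)$ is any ratio

$$\frac{h(x^1,y^1)-h(x^0,y^1)-h(x^1,y^0)+h(x^0,y^0)}{(x_i^1-x_i^0)(y_j^1-y_j^0)},$$

where $x^0$ and $x^1$ differ only in coordinate $i$, and $y^0$ and $y^1$ differ only in coordinate $j$. Proofs are collected in the Appendix.

PROPOSITION 1. *Let $V'$ be an independent copy of $V=(V_1,\ldots,V_n)$. Let $h$ be measurable, with $|h(x,y)|\le c(1+\|x\|)(1+\|y\|)$ for some $c$, and let all its $(i,j)$ mixed slopes lie in a compact interval $M_{ij}$. Then*

$$E\{h(V,V)\}-E\{h(V,V')\}\in\sum_{i,j}\ \sum_{\tau\in T(i,j)}S_\tau(I_\tau M_{ij}).$$

Taking $h$ to be the product of one coordinate of $x$ and one coordinate of $y$ gives the path-tracing rule.

THEOREM 1. *For any two nodes $A$ and $Y$ of a graph with bounded edges,*

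$$\mathrm{cov}(A,Y)\in\sum_{\tau\in T(A,Y)}\big\{\sigma_\tau^2I_\tau+\nu_\tau[-|I_\tau|,|I_\tau|]\big\}.\tag{2}$$

COROLLARY 1. *If every common ancestor of $A$ and $Y$ is coherent or moderate, then there are numbers $\beta_{e,\tau}\in I_e$ such that*

$$\mathrm{cov}(A,Y)=\sum_{\tau\in T(A,Y)}\sigma_\tau^2\prod_{e\in\tau}\beta_{e,\tau}.\tag{3}$$

Wright's formula thus holds as a mean value theorem, with coefficients that may differ from one trek to another. Nodes that lead to only one of $A$ and $Y$ need be neither coherent nor moderate.

Theorem 1 has both earlier theories as extreme cases. If the intervals are single points, then $|I_\tau|=0$ and (2) is Wright's rule, on any graph. If all edges are positive, then (3) shows that the covariance is nonnegative. The theorem also covers total effects. Randomizing $A$ between two values makes it a root, so every slope of $a\mapsto E(Y_a)$ lies in the sum, over directed paths from $A$ to $Y$, of the products of their intervals.

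The dependence of the coefficients on the trek cannot be removed.

*Example 1.* Let $U_1$ and $U_2$ be independent, and let $A=U_1-U_2$, $M=U_1+U_2$ and $Y=\phi(M)$, where $\phi$ has slopes in $[0,1]$. If $U_1$ and $U_2$ have unit variance, the two treks cancel for every linear $\phi$, whereas Corollary 1 gives $[-1,1]$. Now let $U_2=\pm1$ with equal probability, let $U_1=s$ with probability $s^{-2}$ and $U_1=0$ otherwise, and take $\phi(m)=\max(m-1,0)$. As $s\to\infty$, both $\mathrm{var}(U_1)$ and $\mathrm{cov}(A,Y)$ tend to 1. A linear sensitivity analysis would report no confounding here.

Several earlier ideas are related. When all edges are positive, the variables are associated, and (3) can also be obtained by induction from standard covariance inequalities (Esary et al., 1967; Newman, 1980). Those arguments do not cover conflicting or unknown signs. Parsons (1995) and Renooij & van der Gaag (2002, 2008) propagate strengths or intervals of influence through qualitative networks, and the bound on total effects above is of that kind.

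Covariance estimates of Dobrushin type (Föllmer, 1982) need no signs. Their analogue for a directed graph bounds only the absolute covariance, and sums over all pairs of directed paths, whether or not they overlap. A confounder preceded by a chain of $k$ exact copies of itself is then counted $k+1$ times, while (3) counts it once. Polyanskiy & Wu (2017) and Makur & Singh (2023) bound directed transmission through a network, using one coefficient for each node.

The new step in the proof of Proposition 1 is a coupling of two copies of a moderate node whose joint probabilities are additive in the two sets of parents. It removes overlapping paths exactly, whatever their signs.

## 4. COHERENT GRAPHS AND THE SHARPNESS OF THE BOUNDS

Consider the linear models $V_k=\sum_j\beta_{jk}V_j+\epsilon_k$, with $\beta_{jk}\in I_{jk}$ and independent errors of arbitrary nonnegative variance. Let $\mathcal C$ be the convex hull of their covariance matrices. It is a closed convex cone.

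THEOREM 2. *Suppose that every node with a child is coherent.*

(a) *Every model satisfying the edge bounds has its covariance matrix in $\mathcal C$.*

(b) *If the variables may take any real values, every matrix in the relative interior of $\mathcal C$ is the covariance matrix of such a model. The model can be chosen to have additive errors and no interactions.*

On these graphs, the whole effect of nonlinearity on second moments is to replace the linear models by their convex hull. Enclosing a nonlinearity with bounded slopes in a family of linear maps is a familiar device in control theory (Boyd et al., 1994); part (b) shows that here the enclosure loses nothing. Its proof assigns different linear models to rare events of very different magnitudes, as in Example 1. For binary or bounded variables we claim only (a).

COROLLARY 2. *Suppose that every node is coherent and that the variables may take any real values. Fix the variances of the common ancestors of $A$ and $Y$. Assume that these variances can occur in a linear model whose coefficients are the ends of the intervals furthest from zero. Then each end of the interval (2) is the limit of $\mathrm{cov}(A,Y)$ along a sequence of models that satisfy the edge bounds and whose variances at the common ancestors converge to the given values.*

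The treks in Corollary 2 may have different signs and may share edges. If all edges are positive, the two ends are attained by linear models.

Coherence cannot be omitted from Theorem 2(a). Let $X_1$ and $X_2$ be independent random signs, and put $Z=X_1X_2$, $W_1=ZX_2$ and $W_2=ZX_1$. Every edge is bounded by $[-1,1]$. In a linear model on this graph,

$$\mathrm{cov}(W_i,X_i)\le|\beta_{X_iZ}|\,\mathrm{var}(X_i)\le(1+\beta_{X_iZ}^2)\,\mathrm{var}(X_i)/2 .$$

Every matrix in $\mathcal C$ therefore satisfies

$$\mathrm{cov}(W_1,X_1)+\mathrm{cov}(W_2,X_2)\le\{\mathrm{var}(X_1)+\mathrm{var}(X_2)+\mathrm{var}(Z)\}/2 .$$

In the nonlinear model the two sides are $2$ and $3/2$. Theorem 1 still applies to that model.

## 5. BOUNDS FOR CAUSAL EFFECTS UNDER UNMEASURED CONFOUNDING

Let $A$ be a binary treatment, with $\rho=\mathrm{pr}(A=1)\in(0,1)$, and let $Y$ be a descendant of $A$. Measured nondescendants of $A$ may be conditioned on and deleted from the graph, provided that the conditioning set contains the parents of each of its members. All quantities then refer to one stratum.

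Remove the edges leaving $A$, for which no bounds are needed. The treks between $A$ and $Y$ in the remaining graph are the open back-door paths. Let $\mathcal B$ be the interval (2) for that graph, and let

$$\mathrm{bias}=E(Y\mid A=1)-E(Y\mid A=0)-E(Y_1-Y_0).$$

THEOREM 3. *If every edge not leaving $A$ is bounded, then*

$$E(Y_1)\in E(Y\mid A=1)-\frac{\mathcal B}{\rho},\qquad E(Y_0)\in E(Y\mid A=0)+\frac{\mathcal B}{1-\rho},\qquad \mathrm{bias}\in\frac{\mathcal B}{\rho(1-\rho)} .$$

*If every common ancestor of $A$ and $Y$ in the reduced graph is coherent or moderate, then $\mathcal B=\sum_\tau\sigma_\tau^2I_\tau$, the sum being over the open back-door paths.*

The effect of treatment may vary between individuals, and the confounders may also act on mediators. The direction of the bias is determined whenever $\mathcal B$ excludes zero, which does not require the paths to agree in sign. For binary variables the variances need not be specified.

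COROLLARY 3. *In Theorem 3, suppose that all variables are binary, that every common ancestor in the reduced graph is coherent or moderate, and that $I_e\subseteq[-\delta_e,\delta_e]$. Let $\Delta=\sum_\tau\prod_{e\in\tau}\delta_e$, summed over the open back-door paths. Then*

$$|\mathrm{bias}|\le\frac{\Delta}{4\rho(1-\rho)} .$$

*If the $\delta_e$ on the edges into each node of the reduced graph sum to at most one, equality holds in a model of this kind with $\rho=1/2$ and no treatment effect.*

Confounding can thus explain away a risk difference $d$ only if $\Delta\ge4\rho(1-\rho)|d|$. This is a condition in the manner of Cornfield et al. (1959) for a whole graph. The bounds of Ding & VanderWeele (2014, 2016), Sjölander & Hössjer (2021) and Sjölander (2024) treat the unmeasured confounders as one variable and require bounds for that composite. Theorem 3 works from the individual causal arrows, including those into the treatment.

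Theorem 2 allows the use of arbitrary measured covariates $C$, such as colliders, proxies and instruments, when the effect is constant. Let $A$ now be real-valued and let $Y$ have no children. Suppose that $Y=\theta A+Y^*$, where $Y^*$ is generated from the other parents of $Y$. Then $\theta$ is the direct effect of $A$, and it is the total effect if there are no mediators.

Replace $Y$ by $Y^*$ in the graph, deleting the edge from $A$, and let $\mathcal C_0$ be the projection of its cone $\mathcal C$ onto the variables $(A,C,Y^*)$. Let $\Sigma(t)$ be the covariance matrix of $(A,C,Y-tA)$, which is identified from the data for every $t$.

THEOREM 4. *Suppose that, in this graph, all edges are bounded and every node with a child is coherent. Then $\Sigma(\theta)\in\mathcal C_0$. Conversely, if $\Sigma(t)$ lies in the relative interior of $\mathcal C_0$, there is a model with real-valued variables that satisfies the edge bounds, reproduces the covariance matrix of $(A,C,Y)$, and has effect $t$.*

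Theorem 4 gives, up to boundary cases, the values of the effect that are compatible with the edge bounds and the observed covariances. Unlike sensitivity analyses for a linear regression (Cinelli & Hazlett, 2020), it also accounts for nonlinear dependence on the measured covariates.

## 6. APPLICATION AND FURTHER DISCUSSION

We return to the antihistamine study of Greenland et al. (1999), which VanderWeele et al. (2008) analysed with signs and VanderWeele & Tan (2012) with a single bounded edge. All numbers below are hypothetical.

*Example 2.* Let $A$ denote antihistamine use and $Y$ asthma, among children of one sex. Air pollution $W$ and binary bronchial reactivity $U$ are unmeasured. The open back-door paths are $A\leftarrow U\to Y$ and $A\leftarrow W\to U\to Y$. Suppose that $\rho=0.3$, and that the observed risks are $0.06$ with treatment and $0.25$ without it.

Let $W$ be an index on $[0,1]$ with variance $1/12$. Let $U$ have prevalence $0.25$, with conditional probabilities between $0.1$ and $0.4$, so that $U$ is moderate. Take

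$$I_{UA}=[0.2,0.4],\quad I_{UY}=[0.05,0.1],\quad I_{WA}=[-0.1,0.1],\quad I_{WU}=[-0.1,0.3].$$

Neither edge leaving $W$ is signed, so the theory of signed edges gives no conclusion. Theorem 3 gives

$$\mathcal B=\tfrac{3}{16}[0.01,\,0.04]+\tfrac1{12}[-0.003,\,0.003]=[0.001625,\,0.00775].$$

The bias is therefore positive, and $-0.227\le E(Y_1-Y_0)\le-0.197$. This holds even if pollution acts nonmonotonically and interacts with reactivity. The largest bias is attained by the linear probability model with uniform $W$ and coefficients at the upper ends of the intervals, whose intercepts can be chosen to reproduce the observed risks.

Three matters remain unresolved. First, we do not know whether the term involving $\nu_\tau$ in (2) is ever needed; we have no example in which (3) fails. Second, we have proved the path bounds sharp only under the conditions of Corollaries 2 and 3. On other graphs they can be conservative, because treks that share an edge are bounded separately. Third, ratio bounds can be converted into the intervals used here, but we make no claim that the results are then sharp for the original ratio bounds.

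## APPENDIX

LEMMA A1. *Suppose that the edge $U\to V$ is bounded by $I$ and that all slopes of $\phi$ lie in a compact interval $M$. Then all slopes of $u\mapsto E\{\phi(V)\mid u,z\}$ lie in $IM$.*

*Proof.* Generate $V^0$ and $V^1$ from the conditional distributions at $u_0$ and $u_1$ by applying their quantile functions to one uniform variable. By Definition 1(i), $V^1-V^0$ has constant sign. Since $\phi(V^1)-\phi(V^0)$ equals $V^1-V^0$ times an element of $M$, its expectation equals $E(V^1-V^0)$ times an element of $M$. Now use Definition 1(ii). $\square$

With $\phi(v)=|v|$, the lemma shows that $E(|V_k|\mid\mathrm{pa}_k)$ grows at most linearly in the parents. This and the finite variances justify all the integrals below.

*Proof of Proposition 1.* We use induction on $n$, the case $n=0$ being trivial. Write $D_n(h)$ for the difference of expectations. It suffices to prove the upper bound, since the lower bound follows from it for $-h$.

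Write $h=h(x,v;y,w)$, where $v$ and $w$ are the two values of node $n$. Let $X=(V_1,\ldots,V_{n-1})$, let $X'$ be an independent copy of $X$, and let $K_x$ be the distribution of $V_n$ given $X=x$.

*Step 1.* Put $b=\max M_{nn}$ and $L=|M_{nn}|$. The function $vw$ has $D_n(vw)=\sigma_n^2$. Its $(n,n)$ mixed slopes equal 1 and its other mixed slopes vanish. Subtracting $bvw$ from $h$ therefore lowers both $D_n(h)$ and the claimed upper bound by $b\sigma_n^2$. We may thus assume that $M_{nn}=[-L,0]$. The trivial trek at $n$ then contributes $L\nu_n$ to the upper bound.

*Step 2.* We choose a coupling $\pi_{x,y}$ of $K_x$ and $K_y$, and put

$$\tilde h(x,y)=\int h(x,v;y,w)\,\pi_{x,y}(\mathrm dv,\mathrm dw).$$

We shall show that $D_n(h)\le D_{n-1}(\tilde h)$, and that the $(i,j)$ mixed slopes of $\tilde h$ lie in

$$M_{ij}+I_{in}M_{nj}+I_{jn}M_{in}+I_{in}I_{jn}[-L,0],\tag{A1}$$

where the last term is absent if $V_n$ is moderate. In both cases $\tilde h$ inherits the growth condition.

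Fix $x^0,x^1$ differing in coordinate $i$, and $y^0,y^1$ differing in coordinate $j$. Let $\nabla$ and $\mathsf A$ denote the divided difference and the average over $x^0,x^1$, and let $\nabla'$ and $\mathsf A'$ denote the same operations over $y^0,y^1$. Applying the identity $\nabla(FG)=(\mathsf AF)(\nabla G)+(\nabla F)(\mathsf AG)$ in both arguments gives

$$\begin{aligned}\nabla\nabla'\tilde h={}&\int\nabla\nabla'h\;\mathrm d(\mathsf A\mathsf A'\pi)+\int\mathsf A\nabla'h\;\mathrm d(\nabla\mathsf A'\pi)\\&+\int\nabla\mathsf A'h\;\mathrm d(\mathsf A\nabla'\pi)+\int\mathsf A\mathsf A'h\;\mathrm d(\nabla\nabla'\pi).\end{aligned}\tag{A2}$$

The first term lies in $M_{ij}$, because $\mathsf A\mathsf A'\pi$ is a probability measure.

*Case 1: $V_n$ is not moderate.* Take $\pi_{x,y}=K_x\otimes K_y$. Let $Z$ and $Z'$ be conditionally independent draws from $K_X$. Then

$$\begin{aligned}D_n(h)-D_{n-1}(\tilde h)=\tfrac12E\{&h(X,Z;X,Z)-h(X,Z;X,Z')\\&-h(X,Z';X,Z)+h(X,Z';X,Z')\}.\end{aligned}$$

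The expression in braces is $(Z-Z')^2$ times an element of $[-L,0]$, so the difference is nonpositive.

In the second term of (A2), integrating $\mathsf A\nabla'h$ over $w$ against the probability measure $\mathsf A'K_y$ gives a function of $v$ with slopes in $M_{nj}$. By Lemma A1, its integral against $\nabla K_x$ lies in $I_{in}M_{nj}$. The third term lies in $I_{jn}M_{in}$ by symmetry.

For the fourth term, Lemma A1 applied in $w$ shows that the integral of $\mathsf A\mathsf A'h$ against $\nabla'K_y$ is a function of $v$ with slopes in $I_{jn}[-L,0]$. A second application puts the term in $I_{in}I_{jn}[-L,0]$.

*Case 2: $V_n$ is moderate.* Write $p=K_x(\{1\})$ and $p'=K_y(\{1\})$, and define

$$\pi_{x,y}(1,1)=\frac{p^2+p'^2}{2},\qquad \pi_{x,y}(0,0)=\frac{(1-p)^2+(1-p')^2}{2},$$

$$\pi_{x,y}(1,0)=\frac{1-(1-p)^2-p'^2}{2},\qquad \pi_{x,y}(0,1)=\frac{1-p^2-(1-p')^2}{2}.$$

These numbers have the required margins, and they are nonnegative by Definition 2. Write any function of $(v,w)$ as $G=G_{00}+vG_{10}+wG_{01}+vwG_{11}$. Then

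$$\int G\,\mathrm d\pi_{x,y}=G_{00}+pG_{10}+p'G_{01}+\tfrac12(p^2+p'^2)G_{11}.\tag{A3}$$

The coefficient of $h_{11}$ is $p$ in the conditional expectation of $h(V,V)$, and $pp'$ in that of $h(V,V')$. Comparison with (A3) gives

$$D_n(h)-D_{n-1}(\tilde h)=E\{p(1-p)h_{11}(X,X)\}+\tfrac12E\{(p-p')^2h_{11}(X,X')\},$$

where $p$ is evaluated at $X$ and $p'$ at $X'$. Both terms are nonpositive, since $h_{11}\in[-L,0]$.

Each probability $\pi_{x,y}(v,w)$ is a function of $x$ plus a function of $y$. Hence $\nabla\nabla'\pi=0$, and the fourth term of (A2) vanishes.

For the second term, take $G=\mathsf A\nabla'h$ in (A3). Since $\nabla(p^2/2)=(\nabla p)(\mathsf Ap)$, the term equals

$$(\nabla p)\{G_{10}+(\mathsf Ap)G_{11}\}.$$

Here $\nabla p\in I_{in}$. The quantity in braces is a weighted average of $G(1,0)-G(0,0)$ and $G(1,1)-G(0,1)$, both of which lie in $M_{nj}$. The second term therefore lies in $I_{in}M_{nj}$, and the third is symmetric.

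*Step 3.* Apply the induction hypothesis to $\tilde h$ with the intervals (A1). The map $S_\tau$ is additive and preserves inclusion, and $I(J+J')\subseteq IJ+IJ'$. We may therefore bound the four terms of (A1) separately.

The first term gives the treks between nodes $i,j<n$. For $j<n$, each trek between $n$ and $j$ arises in exactly one way by adding an edge $i\to n$ to a trek in $T(i,j)$, and the two treks have the same top. The second term thus gives the treks between $n$ and $j$, and the third gives those between $i$ and $n$.

If $V_n$ is moderate, there is no fourth term and $\nu_n=0$. Otherwise, in the notation of (1), $J_\tau[-L,0]=L[-J_\tau^+,J_\tau^-]$. The fourth term then contributes at most

$$L\sum_{i,j}\sum_{\tau\in T(i,j)}\{\sigma_\tau^2J_\tau^-+\nu_\tau(J_\tau^++J_\tau^-)\}=L\nu_n ,$$

which is the amount allowed in Step 1. $\square$

*Proof of Theorem 1 and Corollary 1.* Apply Proposition 1 to $h(x,y)=x_Ay_Y$, with $M_{AY}=\{1\}$ and all other $M_{ij}=\{0\}$. This gives (2).

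The ancestors of a coherent node are coherent. If $k$ is coherent, each $J_\tau$ in (1) is a product over two directed paths into $k$ from one node, so $J_\tau^-=0$. By induction, $\nu_k=0$ at every coherent node. The top of a trek is a common ancestor, so under the hypothesis of Corollary 1 the covariance lies in $\sum_\tau\sigma_\tau^2I_\tau$. This is (3). $\square$

*Proof of Theorem 2.* For coefficients $\beta_{jk}\in I_{jk}$, let $t_r(\beta)$ be the vector whose $k$th entry is 0 for $k<r$, is 1 for $k=r$, and is $t_{rk}=\sum_j\beta_{jk}t_{rj}$ for $k>r$. A linear model with error variances $\omega_r$ has covariance matrix $\sum_r\omega_rt_rt_r^{\mathrm T}$. Hence $\mathcal C$ consists of the finite sums

$$\sum_{l=1}^N\omega_l\,t_{r_l}(\beta^l)\,t_{r_l}(\beta^l)^{\mathrm T},\qquad\omega_l\ge0.\tag{A4}$$

The cone is closed, since its generators form a compact set of matrices with trace at least one.

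(a) Let $F_r(x,a)$ be the mean of the vector $V$ given $(V_1,\ldots,V_{r-1})=x$ and $V_r=a$. The martingale decomposition of $V$ gives

$$\mathrm{cov}(V)=\tfrac12\sum_rE(d_rd_r^{\mathrm T}),\qquad d_r=F_r(X,Z)-F_r(X,Z'),$$

where now $X=(V_1,\ldots,V_{r-1})$, and $Z$ and $Z'$ are conditionally independent draws of $V_r$ given $X$. It suffices to show that, for $a>a'$, the vector $d=F_r(x,a)-F_r(x,a')$ equals $(a-a')t_r(\beta)$ for some admissible $\beta$.

Starting from $(x,a)$ and $(x,a')$, generate the later nodes of two configurations $\xi$ and $\xi'$, applying the conditional quantile functions to the same uniform variables. The configurations agree except at $r$ and its descendants.

Let $k$ be a descendant of $r$ that has a child, and let $s_k$ be the common sign of the directed paths from $r$ to $k$. Put $s_r=1$. We claim that $s_k(\xi_k-\xi_k')\ge0$. Change the parents of $k$ from their values in $\xi'$ to those in $\xi$, one at a time. By induction, a parent $j$ that changes moves in direction $s_j$. It therefore shifts the distribution of $V_k$ stochastically in direction $s_j$ times the sign of $j\to k$, which is $s_k$. This proves the claim.

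For any $k>r$, telescoping the conditional mean of $V_k$ over its parents gives

$$d_k=\sum_jE\{b_{jk}(\xi_j-\xi_j')\},$$

with random $b_{jk}\in I_{jk}$. Each parent $j$ has a child, so $\xi_j-\xi_j'$ has constant sign. The $j$th term therefore equals $\beta_{jk}d_j$ for some $\beta_{jk}\in I_{jk}$. Since $d_r=a-a'$ and $d_k=0$ for $k<r$, this proves (a).

(b) Fix a sum (A4) and a large number $s$. Let $\phi_{jk}$ be the continuous piecewise linear function that vanishes at zero and has slope $\beta_{jk}^l$ where $s^{2l-1}<|u|<s^{2l+1}$. The first range is extended to zero and the last to infinity. Let $B_1,\ldots,B_N$ be independent binary variables with $\mathrm{pr}(B_l=1)=\omega_ls^{-4l}$, and set

$$V_k=\sum_j\phi_{jk}(V_j)+\sum_{l:\,r_l=k}s^{2l}B_l .$$

This model satisfies the edge bounds. If no $B_l$ equals one, then $V=0$.

Consider the event that $l$ is the largest index with $B_l=1$, which has probability $\omega_ls^{-4l}\{1+o(1)\}$. For $|u|\le s^{2l+1}$ we have $\phi_{jk}(u)=\beta_{jk}^lu+O(s^{2l-1})$. Induction over the nodes shows that, on this event,

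$$V=s^{2l}t_{r_l}(\beta^l)+O(s^{2l-1}).$$

It follows that $E(V)\to0$ and that $\mathrm{cov}(V)$ converges to (A4) as $s\to\infty$, uniformly for bounded weights $\omega_l$.

Now let $\Sigma_0$ lie in the relative interior of $\mathcal C$. Choose a simplex in $\mathcal C$, of the same dimension as $\mathcal C$, with $\Sigma_0$ in its relative interior. Writing its vertices in the form (A4) represents each of its points $\Sigma$ by one finite list of generators, with nonnegative weights that are affine in $\Sigma$.

Let $G_s(\Sigma)$ be the covariance matrix produced by the construction with these weights. It is continuous in $\Sigma$, lies in $\mathcal C$ by (a), and converges uniformly to $\Sigma$. For large $s$, the map $\Sigma\mapsto\Sigma_0+\Sigma-G_s(\Sigma)$ sends a small closed ball about $\Sigma_0$, in the span of $\mathcal C$, into itself. By Brouwer's theorem it has a fixed point, at which $G_s(\Sigma)=\Sigma_0$. $\square$

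*Proof of Corollary 2.* Call a common ancestor positive if its directed paths to $A$ and to $Y$ have the same sign, and negative otherwise; a path with no edges is positive. A trek has the sign of its top. By coherence, every ancestor of a positive common ancestor is positive, and every ancestor of a negative one is negative.

In a linear model with the given variances, the part of $\sigma_k^2$ explained by the parents of $k$ is

$$\sum_{i,j}\sum_{\tau\in T(i,j)}\sigma_\tau^2\beta_{ik}\beta_{jk}\prod_{e\in\tau}\beta_e .$$

By coherence its terms are nonnegative, and they increase with the absolute values of the coefficients. The given variances can therefore also occur when every coefficient is at the end of its interval nearest to zero.

Take two linear models. The first has coefficients furthest from zero, has errors only at positive common ancestors, and gives these nodes their prescribed variances. The second has coefficients nearest to zero and does the same for the negative common ancestors.

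The sum of their covariance matrices lies in $\mathcal C$ and has the prescribed variance at every common ancestor. By Wright's rule, its $(A,Y)$ entry is the sum of $\sigma_\tau^2\max I_\tau$ over all treks. Theorem 2(b) approximates this matrix, which gives the upper end of (2). Exchanging the two sets of coefficients gives the lower end. $\square$

*Proof of Theorem 3 and Corollary 3.* Fix $A=a$ in the structural equations of the children of $A$, leaving the equation for $A$ unchanged. This gives a model on the reduced graph that contains $A$ and $Y_a$ and satisfies the edge bounds. The tops of the back-door paths, and their ancestors, are unaffected by the value of $a$. Theorem 1 therefore gives $\mathrm{cov}(A,Y_a)\in\mathcal B$ for $a=0,1$. By consistency,

$$\mathrm{cov}(A,Y_1)=\rho\{E(Y\mid A=1)-E(Y_1)\},\qquad\mathrm{cov}(A,Y_0)=(1-\rho)\{E(Y_0)-E(Y\mid A=0)\}.$$

These identities give the first two inclusions, and adding them gives the third. The final statement of the theorem is Corollary 1.

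For binary variables $\sigma_\tau^2\le1/4$, which gives the inequality in Corollary 3. For equality, let

$$\mathrm{pr}(V_k=1\mid\mathrm{pa}_k)=\tfrac12+\sum_j\delta_{jk}(V_j-\tfrac12)$$

at every node, the sum being over its parents in the reduced graph. These probabilities lie in $[0,1]$, every node is coherent and has prevalence $1/2$, and the treatment has no effect. Wright's rule gives $\mathrm{cov}(A,Y)=\Delta/4$, so the bias equals $\Delta$. $\square$

*Proof of Theorem 4.* The first statement follows from Theorem 2(a). The relative interior of $\mathcal C_0$ is the projection of the relative interior of $\mathcal C$ (Rockafellar, 1970, Theorem 6.6). By Theorem 2(b), there is then a model in which $(A,C,Y^*)$ has covariance matrix $\Sigma(t)$. Set $Y=tA+Y^*$. $\square$
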